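# Gaussian Decay Is the Threshold for $L^p$ Universality of Common-Width Radial-Basis-Function Networks with Separated Centroids in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

Park and Sandberg proved that, under mild conditions on the kernel, radial-basis-function (RBF) networks with one common smoothing factor $\sigma$ are dense in $L^p(\mathbb R^r)$, $1\le p<\infty$. Their construction places no bound on the number of kernel nodes that overlap. We ask how well localized a radial kernel can be if this number is to stay bounded.

Let $r\ge3$, let the centroids be at least $\delta\sigma$ apart, and let the radial kernel be $O(e^{-a|x|^2})$. We prove that no such kernel is universal if $a\delta^2$ is large, and that a positive one is universal if $a\delta^2$ is small. The negative result extends to arbitrary bounded overlap if $\sigma$ is bounded or the kernel is a Schwartz function. In the plane, slightly faster decay is possible. For nonnegative radial kernels supported in the unit ball and $r\geq 3$, the best relative $L^2$ error as $\sigma\to0$ is $\exp(-\Theta(\delta^{-2}))$ for small $\delta$.

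## 1 Introduction

Much of the appeal of RBF networks comes from locality. If an input excites only a few hidden units, the response is cheap to evaluate. A universal approximation theorem is therefore more useful if it can be realized by networks that keep this property.

Park and Sandberg (1991) considered the family $S_K$ of functions

$$q(x)=\sum_{i=1}^M w_i\,K\!\left(\frac{x-z_i}{\sigma}\right)\tag{1.1}$$

with real weights $w_i$, centroids $z_i\in\mathbb R^r$, and a single smoothing factor $\sigma>0$. They showed that $S_K$ is dense in $L^p(\mathbb R^r)$, $1\le p<\infty$, if $K$ is bounded, integrable, continuous almost everywhere, and has nonzero integral. Their proof first takes $\sigma$ small and then refines a grid of centroids, with no control on the ratio of grid spacing to $\sigma$. They also point out that radial symmetry plays no part in the argument.

Can the ratio be held fixed? Without radial symmetry it can, as the characteristic function of a cube shows. With radial symmetry and $r\ge2$, the answer turns out to depend on the decay of the kernel. For centroids at least $\delta\sigma$ apart, we prove the following.

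- If $r\ge3$, there are positive constants $a_0,a_1$, depending only on $r$, such that no radial kernel that is $O(e^{-a|x|^2})$ is universal when $a\delta^2\ge a_0$, and some such kernel is universal when $a\delta^2\le a_1$.
- If $r=2$, decay $\exp(-c|x|^2\sqrt{\log|x|})$ is possible, while decay $\exp(-a|x|^2\log|x|)$ with $a\delta^2$ large is not.
- If $r\ge3$ and the radial kernel is nonnegative with compact support, then to reach relative $L^2$ error $\epsilon$ as $\sigma\to0$, the radius of each node's support must be at least a constant times $\sqrt{\log(1/\epsilon)}$ centroid separations. This order is attained.

The lower bounds allow arbitrary weights, any number of nodes, and scattered centroids chosen for the target. The closest earlier obstruction, due to Wu (1997), concerns compactly supported kernels on a lattice.

Section 2 contains the statements and proofs. Section 3 compares them with earlier work and lists what remains open.

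## 2 Main Results

Throughout, $r\ge2$, $|\cdot|$ is the Euclidean norm, and "radial" refers to this norm. The open ball with center $x$ and radius $t$ is $B(x,t)$, and $B_t=B(0,t)$. We put $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and call the support of $\hat f$ the spectrum of $f$. The positive constants $c$ and $C$ may change from line to line. Define

$$\ell(t)=1\quad(r\ge3),\qquad \ell(t)=\log(e+t)\quad(r=2).$$

For $\delta>0$ and a positive integer $D$, let $S_K(\delta,D)$ consist of the networks 1.1 in which **every open ball of diameter $\delta\sigma$ contains at most $D$ centroids**. Thus $D=1$ means that $|z_i-z_j|\ge\delta\sigma$ for $i\ne j$. For $D>1$, centroids may be arbitrarily close.

The idea of the lower bound is that a rapidly decaying radial kernel suppresses only a few spheres of frequencies, while the energy of a sparse measure cannot concentrate on a few spheres. To make this precise, let

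$$A_j=\{\xi: j\le|\xi|^2\le j+1\},\qquad m_j(f)=\int_{A_j}|\hat f|^2,\qquad W(f)=\sum_Q\Big(\int_Q|f|\Big)^2,$$

where $Q$ runs over the unit lattice cubes.

**Lemma 1.** *There is $C=C(r)$ such that, for every continuous compactly supported $f:\mathbb R^r\to\mathbb R$ and every integer $N\ge1$,*

$$\sum_{j=0}^{N-1}m_j(f)^2\le C\,N^{r-1}\ell(N)\,W(f)^2 .$$

**Proof.** Let $\nu$ be the image of $f(x)f(x')\,dx\,dx'$ under $(x,x')\mapsto|x-x'|^2$. Let $\nu^*$ be the image of $|\hat f(\xi)|^2d\xi$ under $\xi\mapsto|\xi|^2$. For $z=t+iy$ with $y>0$, put

$$\Theta_f(z)=y^{r/2}\Big|\int e^{\pi izs}d\nu(s)\Big|^2,\qquad \Theta_f^*(z)=y^{r/2}\Big|\int e^{\pi izs}d\nu^*(s)\Big|^2 .$$

The Fourier transform of $e^{\pi iz|\xi|^2}$ is $(z/i)^{-r/2}e^{-\pi i|x|^2/z}$, and $\operatorname{Im}(-1/z)=y/|z|^2$. Hence

$$\Theta_f^*(z)=\Theta_f(-1/z).\tag{2.1}$$

Splitting into unit cubes gives

$$\iint e^{-\pi y|x-x'|^2}|f(x)f(x')|\,dx\,dx'\le C\max(1,y^{-r/2})\,W(f).$$

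Since $\nu^*\ge0$, we also have $\Theta_f^*(z)\le\Theta_f^*(iy)=\Theta_f(i/y)$. Therefore

$$\Theta_f(z)+\Theta_f^*(z)\le C\max(y,1/y)^{r/2}\,W(f)^2.\tag{2.2}$$

With $\beta=\sqrt{1+y^2}$, define

$$\omega_+(z)=\frac{y(\beta^2-t^2)}{(\beta^2+t^2)^2}\,e^{-(\beta^2+t^2)/(Ny)},\qquad \omega_-(z)=\frac{2y^3}{(\beta^2+t^2)^2}\,e^{-(\beta^2+t^2)/(Ny)},$$

and let $I_\pm(\Theta)=\iint\Theta\,\omega_\pm\,y^{-2}dt\,dy$ over the upper half-plane. By 2.2, these integrals converge absolutely for $\Theta_f$ and $\Theta_f^*$. Observe that

$$\omega_+-\omega_-=\frac{v}{u^2}\,e^{-u/N},\qquad u=\frac{1+|z|^2}{y},\quad v=\frac{1-|z|^2}{y}.$$

The map $z\mapsto-1/z$ preserves $u$, the measure $y^{-2}dt\,dy$, and, by 2.1, the function $\Theta_f+\Theta_f^*$. It changes the sign of $v$. Thus $I_+$ and $I_-$ agree on $\Theta_f+\Theta_f^*$.

Now use 2.2 and $\int\omega_-\,dt\le\pi y^3\beta^{-3}e^{-(y+1/y)/N}$, and substitute $1/y$ for $y$ on $(0,1)$. This gives

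$$I_+(\Theta_f)+I_+(\Theta_f^*)\le CW(f)^2\int_1^\infty y^{r/2-2}e^{-y/N}dy\le CN^{r/2-1}\ell(N)W(f)^2.\tag{2.3}$$

Next, the identity

$$\frac{\beta^2-t^2}{(\beta^2+t^2)^2}=\frac12\int_{\mathbb R}|\lambda|e^{-\beta|\lambda|}e^{i\lambda t}d\lambda$$

shows that

$$\kappa_y(s):=\int_{\mathbb R}\omega_+(t+iy)e^{\pi ist}dt=\frac y2\sqrt{\pi Ny}\;e^{-\beta^2/(Ny)}\int_{\mathbb R}|\lambda|e^{-\beta|\lambda|-Ny(\lambda+\pi s)^2/4}d\lambda .$$

So $\kappa_y>0$ everywhere, and $\kappa_y(s)\ge cy$ when $1\le Ny\le2$ and $|s|\le1$. Expanding the square,

$$I_+(\Theta_f)=\int_0^\infty y^{r/2-2}\iint\kappa_y(s-s')\,e^{-\pi y(s+s')}d\nu(s)\,d\nu(s')\,dy .$$

It follows that $|I_+(\Theta_f)|\le I_+(\Theta_{|f|})$. The same formula holds for $\Theta_f^*$ with the positive measure $\nu^*$. Keeping only $1\le Ny\le2$ and pairs $s,s'$ in a common interval $[j,j+1)$ with $j<N$, we get

$$I_+(\Theta_f^*)\ge cN^{-r/2}\sum_{j<N}m_j(f)^2\ge0.\tag{2.4}$$

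By 2.3 and 2.4 applied to $|f|$, the right side of 2.3 bounds $I_+(\Theta_{|f|})$, and hence $|I_+(\Theta_f)|$. By 2.3 applied to $f$, twice that quantity bounds $I_+(\Theta_f^*)$. The lemma follows from 2.4. ∎

Let $\mathcal M_D$ be the set of finitely supported real measures with at most $D$ atoms in each open ball of diameter 1. Fix a radial $\psi\in C_c^\infty(B_1)$ with $\psi\ge0$ and $\int\psi=1$, and put $\psi_\rho(x)=\rho^r\psi(\rho x)$. Note that $|\hat\psi|\le1$, and that $\hat\psi\ge1/2$ on $B_{1/6}$.

**Lemma 2.** *There are $c_0\in(0,1)$, $c_1>0$, and $N_0$, depending only on $r$ and $D$, with the following property. Let $N\ge N_0$ be an integer and $\rho=c_1\sqrt N$. Then $\rho>6D$, and if $J\subset\{0,\dots,N-1\}$ has at most $c_0N/\ell(N)$ elements, then*

$$\sum_{j<N,\ j\notin J}m_j(f)\ge\tfrac12\|f\|_2^2\qquad\text{for all } f=\psi_\rho*\mu,\ \mu\in\mathcal M_D .$$

**Proof.** Let $\rho>6D$. Join two atoms of $\mu$ if their distance is at most $2/\rho$. A connected component has at most $D$ atoms, since otherwise $D+1$ atoms would lie within $2D/\rho<1/2$ of one of them. Write $\mu=\sum_l\mu_l$ according to components, choose an atom $x_l$ of $\mu_l$, and put $f_l=\psi_\rho*\mu_l$. The $f_l$ have disjoint supports, and both $\mu_l$ and $f_l$ are supported in $B(x_l,1/2)$.

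For fixed $\xi$, the sequence $n\mapsto\hat\mu_l((1-\frac n{2D})\xi)$ is a sum of at most $D$ geometric progressions with ratios of modulus one. Its linear recurrence gives

$$|\hat\mu_l(\xi)|\le\sum_{n=1}^D\binom Dn\Big|\hat\mu_l\Big(\big(1-\tfrac n{2D}\big)\xi\Big)\Big| .$$

So the $L^2$ norm of $\hat\mu_l$ on $B_t$ is at most $2^{D+r/2}$ times its norm on $B_{(1-1/(2D))t}$. By iteration, there is $\gamma=\gamma(r,D)$ such that

$$\|\hat\mu_l\|_{L^2(B_{t\rho})}\le Ct^\gamma\|\hat\mu_l\|_{L^2(B_{\rho/6})}\le 2Ct^\gamma\|f_l\|_2\qquad(t\ge1).\tag{2.5}$$

Since $\hat\psi$ decreases rapidly, summation over dyadic annuli yields $\|\nabla f_l\|_2\le C\rho\|f_l\|_2$. The supports are disjoint, so $\int|\xi|^2|\hat f|^2\le C_1\rho^2\|f\|_2^2$ with $C_1=C_1(r,D)$. Take $\rho^2=N/(4C_1)$, and take $N_0$ so large that $\rho>6D$. Then

$$\int_{|\xi|^2\ge N}|\hat f|^2\le\tfrac14\|f\|_2^2 .$$

The support of $f$ meets each unit cube in a set of measure at most $C\rho^{-r}$. Hence $W(f)\le CN^{-r/2}\|f\|_2^2$. By Lemma 1 and the Cauchy–Schwarz inequality,

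$$\sum_{j\in J}m_j(f)\le C\Big(\frac{\#J\;\ell(N)}N\Big)^{1/2}\|f\|_2^2\le\tfrac14\|f\|_2^2$$

if $c_0$ is small enough. ∎

The next lemma says that a network is controlled by its high frequencies. For a radial integrable $K$, let $n_K(N)$ be the number of $s\in[0,N]$ such that $\hat K$ vanishes on the sphere $|\xi|^2=s$.

**Lemma 3.** *Let $K$ be a bounded measurable radial function that decreases faster than every power of $|x|$. Suppose that*

$$n_K(N)\le\frac{c_0N}{3\,\ell(N)}\quad\text{for all large }N.\tag{2.6}$$

*Then for each $T>0$ there is a Schwartz function $V$, with compact spectrum in $\{|\xi|>T\}$, such that for every Schwartz function $\Phi$,*

$$|(\Phi*\mu)(x_0)|\le C\int\frac{|(V*K*\mu)(x)|}{(1+|x-x_0|)^{r+1}}\,dx\qquad(\mu\in\mathcal M_D,\ x_0\in\mathbb R^r),\tag{2.7}$$

*with $C$ independent of $\mu$ and $x_0$. In particular, $\|\Phi*\mu\|_p\le C\|V*K*\mu\|_p$ for $1\le p\le\infty$. If $D=1$, the same holds for $\Phi=K$.*

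**Proof.** Let $J$ consist of the $j<N$ such that $j\le T^2$ or $\hat K$ has a zero in $A_j$. Then $\#J\le T^2+1+2n_K(N)$, so we can fix $N$ for which Lemma 2 applies. Choose $V$ with $\hat V\in C_c^\infty(\{|\xi|>T,\ \hat K\ne0\})$ and $\hat V=1$ on each $A_j$ with $j<N$, $j\notin J$. With $H=V*V$, Lemma 2 gives

$$\|f\|_2\le\sqrt2\,\|H*f\|_2\qquad(f=\psi_\rho*\mu,\ \mu\in\mathcal M_D).\tag{2.8}$$

To localize this estimate, let $\chi(x)=(1+|x-x_0|/\lambda)^{-r-1}$ with $\lambda\ge1$. Then

$$|\chi(x)-\chi(x')|\le\lambda^{-1}(1+|x-x'|)^{r+1}\chi(x').\tag{2.9}$$

In the notation of the preceding proof, put $\tilde f=\sum_l\chi(x_l)f_l$. It satisfies 2.8, because $\sum_l\chi(x_l)\mu_l\in\mathcal M_D$. By 2.9 and Young's inequality,

$$\|\tilde f-\chi f\|_2+\|H*(\chi f)-\chi\,(H*f)\|_2\le C\lambda^{-1}\|\chi f\|_2,$$

with $C$ independent of $\lambda$, $\mu$, and $x_0$. Fixing $\lambda$ large, we obtain $\|\chi f\|_2\le2\|\chi\,(H*f)\|_2$.

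Let $u=V*K*\mu$. Then $H*f=V_1*u$, where $V_1$ is the Schwartz function with $\hat V_1=\hat V\hat\psi_\rho/\hat K$. By Minkowski's inequality and 2.9,

$$\|\chi f\|_2\le2\int|u(x)|\,\|\chi\,V_1(\cdot-x)\|_2\,dx\le C\int|u|\,\chi .\tag{2.10}$$

Fix an integer $s>\gamma$. By 2.5, $\int|\hat\mu_l|^2(1+|\xi|)^{-2s}d\xi\le C\|f_l\|_2^2$. Multiply $\Phi(x_0-\cdot)$ by a translate of a fixed smooth cutoff that equals 1 on $B(x_l,1/2)$ and is supported in $B(x_l,1)$. Parseval's formula then gives

$$|(\Phi*\mu_l)(x_0)|\le C\|f_l\|_2\,\|\Phi\|_{C^s(B(x_0-x_l,1))}\le C(1+|x_l-x_0|)^{-2r-2}\|f_l\|_2 .$$

If $D=1$, then $\mu_l$ is one atom with weight of size $\|f_l\|_2/\|\psi_\rho\|_2$, so the final bound also holds for $\Phi=K$.

Finally, $(1+|x_l-x_0|)^{-r-1}\|f_l\|_2\le C\|\chi f\|_2$ and $\sum_l(1+|x_l-x_0|)^{-r-1}\le C$. Hence $|(\Phi*\mu)(x_0)|\le C\|\chi f\|_2$, and 2.10 yields 2.7. The $L^p$ estimate follows from Young's inequality. ∎

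We can now prove the main lower bound.

**Theorem 1.** *For each $r\ge2$ and $D\ge1$ there is $a_0=a_0(r,D)$ with the following property. Let $K$ be a measurable radial function such that, for some $A$,*

$$|K(x)|\le A\exp\big(-a|x|^2\ell(|x|)\big),\tag{2.11}$$

*and suppose that $a\delta^2\ge a_0$. Let $1\le p\le\infty$.*

*(a) For each $T>0$ there is $c>0$ such that*

$$\|g-q\|_p\ge c\|g\|_p\tag{2.12}$$

*whenever $q\in S_K(\delta,D)$ has smoothing factor $\sigma$ and $g$ is a Schwartz function with spectrum in $\{|\xi|\le T/\sigma\}$. In particular, the networks in $S_K(\delta,D)$ with $\sigma\le T$ are not dense in $L^p(\mathbb R^r)$.*

*(b) If $D=1$ or $K$ is a Schwartz function, there is $c>0$ such that 2.12 holds for every $q\in S_K(\delta,D)$ and every Schwartz function $g$ with spectrum in $\{1\le|\xi|\le2\}$. In particular, $S_K(\delta,D)$ is not dense in $L^p(\mathbb R^r)$.*

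**Proof.** We may assume that $K$ is not zero almost everywhere. Put $K_\delta(x)=K(\delta x)$ and $h=\delta\sigma$. Each $q\in S_K(\delta,D)$ satisfies

$$q(hx)=(K_\delta*\mu)(x)\quad\text{for some }\mu\in\mathcal M_D.\tag{2.13}$$

We first verify 2.6 for $K_\delta$. Since $\ell(\delta t)\ge\ell(t)/2$ for large $t$, we have $|K_\delta(x)|\le C\exp(-\frac12a_0|x|^2\ell(|x|))$. The function $\zeta\mapsto\hat K_\delta(\zeta,0,\dots,0)$ is even and entire. Thus $\hat K_\delta(\xi)=k(|\xi|^2)$ for an entire $k\not\equiv0$, and

$$\log|k(s)|\le C+\sup_{t\ge0}\Big(2\pi t\sqrt{|s|}-\tfrac14a_0t^2\ell(t)\Big)\le C+2\pi|s|^{3/4}+\frac{16\pi^2|s|}{a_0\,\ell(|s|)} .$$

In the last step we treated $t\le|s|^{1/4}$ separately and used $\ell(t)\ge\ell(|s|)/4$ for larger $t$. Jensen's formula on $|s|\le eN$ now gives

$$n_{K_\delta}(N)\le\Big(\frac{16e\pi^2}{a_0}+o(1)\Big)\frac N{\ell(N)} .$$

So 2.6 holds if $a_0=49e\pi^2/c_0$, and Lemma 3 applies to $K_\delta$.

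Write $g_h(x)=g(hx)$ and $d=g_h-K_\delta*\mu$. It suffices to prove $\|g_h\|_p\le C\|d\|_p$.

(a) The spectrum of $g_h$ lies in $\{|\xi|\le\delta T\}$. Choose $U$ with $\hat U\in C_c^\infty$ equal to 1 on this ball. Apply Lemma 3 with $\delta T$ in place of $T$ and with $\Phi=U*K_\delta$. We have $g_h=U*d+\Phi*\mu$ and $V*K_\delta*\mu=-V*d$. Hence

$$\|g_h\|_p\le(\|U\|_1+C\|V\|_1)\|d\|_p .$$

(b) Here $\Phi=K_\delta$ is allowed. Take $V$ from Lemma 3 with $T=1$, and let its spectrum lie in $B_{T_1}$. Take a second function $V'$ from Lemma 3 with $T=2T_1$. The spectrum of $g_h$ lies in $\{h\le|\xi|\le2h\}$, so $V*g_h=0$ if $h\ge T_1$, and $V'*g_h=0$ otherwise. In either case $\|K_\delta*\mu\|_p\le C\|d\|_p$, and so $\|g_h\|_p\le(1+C)\|d\|_p$. ∎

For sufficiently localized kernels, the crowding of centroids as $\sigma\to0$ is thus unavoidable for every nonzero target.

**Corollary 1.** Let $K$ be measurable and radial, and suppose that for every $a$ it satisfies 2.11 with some $A$. Let $1\le p<\infty$, and let $q_n\in S_K$ have smoothing factors $\sigma_n\to0$ and converge in $L^p$ to $g\ne0$. Then, for every $\delta>0$, the largest number of centroids of $q_n$ in a ball of diameter $\delta\sigma_n$ tends to infinity.

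**Proof.** Otherwise a subsequence lies in some $S_K(\delta,D)$. Theorem 1(a) with $T=1$ then gives $\|g_1-g\|_p\ge c\|g_1\|_p$ for every Schwartz function $g_1$ with compact spectrum. Letting $g_1\to g$ gives a contradiction. ∎

Such kernels also admit no partition of unity with bounded weights and bounded overlap.

**Corollary 2.** Let $K$ be as in Corollary 1 and not zero almost everywhere. Let $Z\subset\mathbb R^r$ have a bounded number of points per unit ball, and let $(w_z)_{z\in Z}$ be bounded. If $\sum_zw_zK(\cdot-z)$ is constant almost everywhere, then every $w_z$ is zero.

**Proof.** The finite truncations of the measure $\mu$ with mass $w_z$ at $z$ lie in one class $\mathcal M_D$. By the proof of Theorem 1, they satisfy 2.7. By dominated convergence, so does $\mu$. Since $\hat V(0)=0$, the right side vanishes. Thus $\Phi*\mu=0$ for every Schwartz function $\Phi$, and $\mu=0$. ∎

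We next show that Theorem 1 is sharp for $r\ge3$ apart from the value of $a_0$, and that the factor $\ell$ cannot be dropped when $r=2$. For $\operatorname{Re}\tau>0$, let $G_\tau(x)=\tau^{-r/2}e^{-\pi|x|^2/\tau}$, so that $\hat G_\tau(\xi)=e^{-\pi\tau|\xi|^2}$.

**Theorem 2.** *Each of the following conditions is met by a real radial Schwartz function $K$ for which $S_K(1,1)$ is dense in $L^p(\mathbb R^r)$ for all $1\le p<\infty$.*

*(a) $(1-\epsilon)G_b\le K\le(1+\epsilon)G_b$, where $\epsilon\in(0,1)$ is given and $b\ge b_0(r,\epsilon)$.*

*(b) $r=2$ and $|K(x)|\le C\exp\big(-c|x|^2\sqrt{\log(e+|x|)}\big)$.*

*More precisely, for every continuous $g$ with compact support, $q_\sigma=\sum_{n\in\mathbb Z^r}g(\sigma n)K(\cdot/\sigma-n)$ tends to $g$ uniformly and in each such $L^p$ as $\sigma\to0$.*

**Proof.** It is enough to arrange that $\hat K(0)=1$ and that $\hat K$ vanishes on $\mathbb Z^r\setminus\{0\}$. Poisson summation then gives $\sum_nK(x-n)=1$, so $q_\sigma\to g$ uniformly by the uniform continuity of $g$. If $g$ is supported in $B_T$ and $\sigma\le1$, then $|q_\sigma(x)|\le Ce^{-c(|x|-T)^2}$ for $|x|\ge T$. Convergence in $L^p$ follows by dominated convergence.

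(a) For $b\ge2$, let

$$\varphi(t)=\sum_{n\ge1}e^{-\pi bn/2}\cos\pi nt,\qquad K=G_b-\int_{-1}^1\varphi(t)\,G_{b/2+it}\,dt .$$

This radial Schwartz function is real, since $\varphi$ is even. The integral $\int_{-1}^1\varphi(t)e^{-\pi imt}dt$ equals 0 for $m=0$ and $e^{-\pi bm/2}$ for $m=1,2,\dots$. Hence $\hat K(0)=1$, and $\hat K(\xi)=0$ whenever $|\xi|^2$ is a positive integer.

For $|t|\le1$ we have $\operatorname{Re}\,(b/2+it)^{-1}\ge1/b$, so $|G_{b/2+it}|\le2^{r/2}G_b$. Therefore

$$|K-G_b|\le\frac{2^{r/2+1}}{e^{\pi b/2}-1}\,G_b,$$

which proves (a).

(b) Let $\Omega(t)=t^2/\sqrt{\log(e+t)}$. This function is increasing and satisfies $\Omega(2t)\le4\Omega(t)$. Comparison with geometric series gives

$$\sum_{j\ge0}\Omega(2^j)\min\big(2^{-j}t,(2^{-j}t)^4\big)\le C(1+\Omega(t)).\tag{2.14}$$

Let $\Sigma$ be the set of positive integers that are sums of two squares. By Landau (1908), $\Sigma$ has $O(X/\sqrt{\log X})$ elements below $X$. So it has at most $C\Omega(2^j)$ elements in $[4^j,4^{j+1})$. By 2.14, the entire function

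$$P(\zeta)=\prod_{n\in\Sigma}\Big(1-\frac{(\zeta_1^2+\zeta_2^2)^2}{n^2}\Big),\qquad\zeta\in\mathbb C^2,$$

satisfies $\log|P(\zeta)|\le C_2(1+\Omega(|\zeta|))$ for some $C_2$.

Put $E(\zeta)=1-(1-\hat\psi(\lambda\zeta)^2)^2$, with $\lambda$ so large that $E(\xi)\le1/e$ for real $\xi$ with $|\xi|\ge1$. Then $0\le E\le1$ on $\mathbb R^2$. Also, $E$ has exponential type and $E(\zeta)=1+O(|\zeta|^4)$ near 0, so $\log|E(\zeta)|\le C\min(|\zeta|,|\zeta|^4)$. Define

$$F(\zeta)=P(\zeta)\prod_{j\ge0}E(2^{-j}\zeta)^{n_j},\qquad n_j=\lceil4(C_2+1)\Omega(2^j)\rceil .$$

The product converges locally uniformly. The function $F$ is real and radial on $\mathbb R^2$, equals 1 at 0, and vanishes on $\mathbb Z^2\setminus\{0\}$. Using 2.14 for complex $\zeta$, and the factor with $2^j\le|\xi|<2^{j+1}$ for real $\xi$, we find

$$\log|F(\zeta)|\le C+C\Omega(|\zeta|),\qquad\log|F(\xi)|\le C-\Omega(|\xi|).$$

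For a real unit vector $v$, consider the subharmonic function $w\mapsto\log|F(\xi+\frac12w|\xi|v)|$ on the upper half of the unit disc. It is at most $C-\Omega(|\xi|)/4$ on the diameter and at most $C+C\Omega(|\xi|)$ on the arc. The harmonic measure of the arc tends to 0 as $w\to0$. Hence there is $c_2>0$ such that $\log|F(\xi+i\eta)|\le C-\Omega(|\xi|)/8$ for $|\eta|\le c_2|\xi|$. Using the complex bound for the remaining $\eta$, we obtain

$$\log|F(\xi+i\eta)|\le C-\tfrac18\Omega(|\xi|)+C\Omega(|\eta|)\qquad(\xi,\eta\in\mathbb R^2).$$

By Cauchy's estimates, $F$ is a Schwartz function on $\mathbb R^2$. Define $K$ by $\hat K=F$. Shifting the contour gives $|K(x)|\le C\exp(C\Omega(|\eta|)-2\pi x\cdot\eta)$ for every $\eta$. Take $\eta=\theta x\sqrt{\log(e+|x|)}$. For large $|x|$ we have $|\eta|\ge|x|$, and so $\Omega(|\eta|)\le\theta^2|x|^2\sqrt{\log(e+|x|)}$. A small fixed $\theta>0$ proves (b). ∎

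If $K'(x)=K(x/\delta)$, then $S_{K'}(\delta,1)=S_K(1,1)$. Part (a) therefore supplies a positive universal kernel that is $O(e^{-a|x|^2})$ whenever $a\delta^2\le a_1:=\pi/b_0(r,1/2)$.

Our last theorem measures the error that remains for compactly supported kernels. For $0\ne g\in L^2(\mathbb R^r)$, define

$$\mathcal E(g,K,\delta,D)=\liminf_{\sigma\to0}\ \inf_q\frac{\|g-q\|_2}{\|g\|_2},$$

where $q$ ranges over the networks in $S_K(\delta,D)$ with smoothing factor $\sigma$.

**Theorem 3.** *Let $\mathcal K$ be the set of bounded measurable nonnegative radial functions supported in the closed unit ball. There are constants, depending only on $r$ and $D$, such that for $0<\delta\le1/2$ and every nonzero $g\in L^2(\mathbb R^r)$,*

$$\exp\big(-C\delta^{-2}\ell(1/\delta)^2\big)\le\inf_{K\in\mathcal K}\mathcal E(g,K,\delta,D)\le C\exp(-c\delta^{-2}).$$

*For $r\ge3$, the two exponents agree up to a constant factor.*

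**Proof.** Let $R=1/\delta$. For the lower bound, use 2.13. We may assume that $\int K_\delta=1$. Then $\hat K_\delta(\xi)=k(|\xi|^2)$, where $k$ is entire, $k(0)=1$, and $|k(s)|\le e^{2\pi R\sqrt{|s|}}$. Put

$$N=\lceil C_3R^2\ell(R)^2\rceil,\qquad X=4\pi R\sqrt N,$$

with $C_3=C_3(r,D)$ so large that $N\ge N_0$ and

$$6X+1\le\frac{c_0N}{2\,\ell(N)}.\tag{2.15}$$

We have $|k|\le e^X$ on $|s|\le4N$. By Jensen's formula, the zeros $\alpha_1,\dots,\alpha_n$ of $k$ in $|s|<2N$, listed with multiplicity, number $n\le2X$. Divide $k$ by their Blaschke product for that disc. The quotient has no zeros there, is bounded by $e^X$, and has modulus at least 1 at the origin. By Harnack's inequality, its modulus is at least $e^{-2X}$ on $|s|\le N$. Consequently

$$|k(s)|\ge e^{-2X}\prod_{l=1}^n\frac{|s-\alpha_l|}{3N}\qquad(0\le s\le N).$$

For $0\le j<N$, let $d_{lj}\le3N$ be the distance from $\alpha_l$ to $[j,j+1]$. Let $J_1$ consist of $j=0$ and those $j$ with some $d_{lj}<1$. Then $\#J_1\le3n+1\le6X+1$. For fixed $l$ and $t\ge1$, at most $4t$ indices $j$ have $d_{lj}\le t$. Hence, by 2.15,

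$$\sum_{j\notin J_1}\sum_{l=1}^n\log\frac{3N}{d_{lj}}\le n\int_1^{3N}4t\,\frac{dt}t\le24XN\le\frac{2c_0N^2}{\ell(N)} .$$

So the inner sum exceeds $4N$ for at most $c_0N/(2\ell(N))$ indices $j\notin J_1$. Add these to $J_1$ to form $J$. Then Lemma 2 applies to $J$, and $|\hat K_\delta|\ge e^{-2X-4N}\ge e^{-5N}$ on each $A_j$ with $j<N$, $j\notin J$.

Let $f=\psi_\rho*\mu$. We have $|\hat f|\le|\hat\mu|$ everywhere, and $|\hat K_\delta\hat\mu|\le2|\hat f|$ on $B_1$. Thus

$$\int_{|\xi|\ge1}|\hat K_\delta\hat\mu|^2\ge\tfrac12e^{-10N}\|f\|_2^2\ge\tfrac18e^{-10N}\int_{|\xi|<1}|\hat K_\delta\hat\mu|^2 .$$

In the original variables, this implies

$$\|q\|_2\le3e^{5N}\|\hat q\|_{L^2(|\xi|\ge1/h)}\le3e^{5N}\big(\|g-q\|_2+\|\hat g\|_{L^2(|\xi|\ge1/h)}\big).$$

The last term tends to 0 with $\sigma$. Hence $\mathcal E\ge\frac14e^{-5N}$, which is the lower bound.

For the upper bound, fix $K_0$ from Theorem 2(a) with $\epsilon=1/2$. Let $K_1$ be the product of $K_0$ and a continuous radial cutoff with values in $[0,1]$, equal to 1 on $B_{R/2}$ and to 0 outside $B_R$. Then $K(x)=K_1(Rx)$ belongs to $\mathcal K$. The function $\Delta=K_0-K_1\ge0$ satisfies $\sum_n\Delta(x-n)\le\epsilon_R:=Ce^{-cR^2}$, and hence $\int\Delta\le\epsilon_R$.

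Let $g$ be continuous with compact support. The function $\sum_ng(hn)K_1(\cdot/h-n)$ is a network in $S_K(\delta,1)$ with $\sigma=Rh$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_ng(hn)\Delta(\cdot/h-n)\Big\|_2^2\le\epsilon_R^2\,h^r\sum_ng(hn)^2\longrightarrow\epsilon_R^2\|g\|_2^2\qquad(h\to0).$$

Together with Theorem 2, this gives $\mathcal E\le\epsilon_R$. The bound extends to all nonzero $g\in L^2$ by density. ∎

## 3 Conclusions and Discussion

Radial symmetry makes no difference to the theorem of Park and Sandberg, but it matters once the overlap of the nodes is limited. In three or more dimensions, a radial kernel that is universal with separated centroids can have Gaussian decay, and cannot decay faster than every Gaussian. The Euclidean norm is essential. The characteristic function of the cube $[-\frac12,\frac12]^r$ is radial for the maximum norm, in the wider sense that Park and Sandberg mention, and is universal with $\delta=D=1$.

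For centroids on a lattice, convergence at a fixed ratio of spacing to width is governed by the conditions of Strang and Fix (1973), which require $\hat K$ to vanish at the nonzero points of the dual lattice. Wu (1997) showed that compactly supported radial functions of several variables fail these conditions. Maz'ya and Schmidt (2007) studied the small errors that persist when the conditions fail, and Schaback (1995) established a trade-off between accuracy and stability in RBF interpolation. Scattered centroids have no dual lattice, and Lemma 2 takes its place. To our knowledge, neither the decay threshold nor the kernel-independent order in Theorem 3 was known for such centroids.

The proof of Theorem 1 uses the size of $a\delta^2$ only to verify 2.6. Its conclusions therefore hold for the Gaussian itself, for every $\delta$ and $D$. By Theorem 2(a), a small relative perturbation of a sufficiently wide Gaussian restores universality.

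Lemma 1 is related to Mattila's (1987) approach to distance problems, which Iosevich and Rudnev (2007) studied for well-distributed sets. Its closest relative known to us is the planar estimate of Guth, Solomon, and Wang (2019) for approximate distances in well-spaced sets. That estimate is proved by induction on scales and loses an arbitrarily small power. The theorem of Guth and Katz (2015), and the higher-dimensional result announced by OpenAI (2026), count exact distances. Our argument needs a weighted estimate at finite resolution and uses none of these results.

Several ideas are borrowed. Iosevich, Katz, and Pedersen (1999) played the zeros of a radial Fourier transform against a count of distances. The use of positivity on both sides of the Fourier transform is in the spirit of Cohn and Elkies (2003). Inequality 2.5 is of the type introduced by Turán (1984), and the localization in Lemma 3 follows the commutator method of Sjöstrand (1995). Integrals of complex Gaussians with prescribed values at the radii $\sqrt n$ appear in Radchenko and Viazovska (2019); Theorem 2(a) is an elementary instance of that device.

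Three matters are not settled here:

- In the plane, a factor $\sqrt{\log|x|}$ separates the decay exponents in Theorems 1 and 2(b), and the exponents in Theorem 3 differ by a squared logarithm.
- When $D>1$ and $K$ is not a Schwartz function, Theorem 1 covers only bounded smoothing factors.
- The uniform bound in Theorem 3 is proved only for nonnegative kernels and the $L^2$ norm.
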